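# Normalize-Then-Precondition versus Muon: Sharp Bounds on Relaxation Rate, Noise Floor and Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

On a wide matrix, the NormPre-G update of Gong et al. (2026) is the Muon update followed by a rotation. The rotation can only lower the alignment with the gradient, yet it improves training. We determine what it does on noisy quadratics whose noise covariance equals the Hessian $\Sigma\in\mathbb R^{m\times m}$. In the wide limit, **the slowest mode of NormPre-G relaxes at least as fast as that of Muon for every $\Sigma$, and strictly faster for almost every $\Sigma$**. At condition number $\kappa$, the speed-up is at most $\frac12+(\kappa/16)^{1/6}$, with sharp exponent and leading constant. The price is a noise floor between $1$ and $\sqrt m$ times that of Muon, which is also sharp. These two quantities determine the asymptotic local risk of the nonlinear iterations under the best constant learning rate. Its dependence on conditioning is at least $\kappa^{1/2}$ for Muon on every instance, while NormPre-G can reach $\kappa^{1/3}$ and cannot go lower. We also prove a version for fixed aspect ratios. Finally, we find the exact amount of mismatch between Hessian and noise that can destabilize NormPre-G, although each of its two stages is stable alone.

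## 1 Introduction

Many matrix optimizers for language models are built from two operations. Muon orthogonalizes its update (Jordan et al., 2024), and lighter methods normalize its rows (Deng et al., 2026). Gong et al. (2026) arrange the two in a hierarchy. For $X\in\mathbb R^{m\times n}$ of full row rank, let $D(X)$ be the diagonal matrix of row norms and $\Gamma(X)$ the matrix of cosines between rows. Muon and their optimizer NormPre-G use

$$
\underbrace{T_{\rm M}(X)=(XX^\top)^{-1/2}X}_{\text{joint}},\qquad
\underbrace{T_{\rm G}(X)=\Gamma(X)^{-1/2}D(X)^{-1}X}_{\text{hierarchical}}.
$$

The rows of both outputs are orthonormal bases of the same space, so the outputs differ by an orthogonal factor. Among all such bases, Muon's maximizes $\langle X,T\rangle_F$. To first order, a single step therefore always favors Muon. Gong et al. indeed measure lower descent alignment for NormPre-G, but they also obtain lower final loss. This raises a question:

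> ***What does the rotation created by normalizing first buy, and what does it cost?***

Existing guarantees do not answer it. Those of Gong et al. bound the alignment that survives normalization. Chang et al. (2026) credit normalization with making Newton–Schulz iterations more accurate, and count the rotation as a bias.

We study the effect of the rotation over many steps near a noisy minimum. There Muon's mean dynamics are governed by a symmetric matrix. Those of NormPre-G are governed by a nonsymmetric matrix with *the same singular values* and *real positive eigenvalues*. Eigenvalues are never more spread out than singular values, so the rotation moves speed from fast modes to slow ones.

The paper makes three contributions.

**(a) A Comparison on Every Instance.** In the wide limit, normalization alone never relaxes faster than Muon, and normalization followed by orthogonalization never relaxes slower. We characterize equality for NormPre-G and find its largest possible gain (Theorem 2).

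**(b) The Price of the Rotation.** We give sharp bounds on the noise floor (Theorem 3) and convert rate and floor into tuned risk (Theorem 1 and Corollary 1). Theorem 4 covers fixed aspect ratios, uniformly over all row scales.

**(c) The Limits of the Hierarchy.** We find the sharp stability threshold under mismatched noise (Theorem 5). We also show that the localized variant NormPre-L speeds up the slowest mode only through its RMS rescaling (Proposition 3).

## 2 Geometric Foundations of the Local Dynamics

Throughout, $2\le m\le n$. We write $\|\cdot\|$ for the operator norm and $\kappa(\cdot)$ for the ratio of the extreme eigenvalues of a matrix with positive spectrum.

### 2.1 Gram Rules on a Noisy Quadratic

A *Gram rule* is a map $T(X)=P(XX^\top)X$, where $P$ is measurable on positive definite matrices and $\|T(X)\|_F^2=m$. The norm condition is the usual matching of update RMS. For $\Sigma,H\succ0$, consider

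$$
\mathcal L(W)=\tfrac12\operatorname{tr}(W^\top HW),\qquad
W_{t+1}=W_t-\eta\,T(HW_t+X_t). \tag{1}
$$

Here the $X_t$ are independent copies of $X=\Sigma^{1/2}Z$, and $Z\in\mathbb R^{m\times n}$ has independent $N(0,1/n)$ entries.

Except in Lemma 1 and Theorem 5, we take $H=\Sigma$. This is the standard noisy quadratic model (Zhang et al., 2019), motivated by the Fisher identity at the optimum of a well-specified likelihood. A scalar noise level can be absorbed by rescaling $W$ and $\eta$.

Like the convergence theorem of Gong et al., we use exact matrix functions and one orientation, with no momentum or weight decay. We also omit their tangent step, in order to isolate the hierarchy.

### 2.2 Drift, Rate and Floor

Define the *drift* and the *update covariance* by

$$
A^{(n)}=\mathbb E[T(X)X^\top],\qquad \Xi^{(n)}=\mathbb E[T(X)T(X)^\top].
$$

By Lemma 1, the mean update at $W$ is $A^{(n)}W+O(\|W\|^3)$. To a pair $(A,\Xi)$ we attach a *rate* $\nu$ and, when $\nu>0$, a *floor* $F$ and a *cost* $Q$:

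$$
\nu=\min\operatorname{Re}\operatorname{spec}(A),\qquad
F=2\operatorname{tr}(\Sigma V),\qquad Q=F/\nu .
$$

Here $V=\int_0^\infty e^{-tA}\,\Xi\, e^{-tA^\top}dt$ is the unique solution of $AV+VA^\top=\Xi$. The superscript $(n)$ marks quantities at finite width.

### 2.3 The Wide Limit

Factor $\Sigma=D\Gamma D$, where $D=\operatorname{Diag}(d_i)$ and $d_i=\sqrt{\Sigma_{ii}}$, and put $R=\Gamma^{1/2}$. Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $\Gamma$, and $s_1\ge\dots\ge s_m$ those of $\Sigma^{1/2}$. Write $\kappa=\kappa(\Sigma)$.

If $P$ is continuous at $\Sigma$, Lemma 1 gives $A^{(n)}\to A=P(\Sigma)\Sigma$ and $\Xi^{(n)}\to\Xi=P(\Sigma)\Sigma P(\Sigma)^\top$ as $n\to\infty$. When $\nu>0$, the rate, floor and cost converge as well. Symbols without a superscript denote these limits.

| Rule | $P(\Sigma)$ | $A$ | $\Xi$ |
|---|---|---|---|
| Row normalization (N) | $D^{-1}$ | $\Gamma D$ | $\Gamma$ |
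| Muon (M) | $\Sigma^{-1/2}$ | $\Sigma^{1/2}$ | $I$ |
| NormPre-G (G) | $R^{-1}D^{-1}$ | $RD$ | $I$ |

In particular, $\nu_{\rm M}=s_m$ and $F_{\rm M}=\operatorname{tr}\Sigma^{1/2}$.

> **Two Representations of the Hierarchical Drift.** With $B=D^{1/2}RD^{1/2}\succ0$,
> $$A_{\rm G}^\top A_{\rm G}=\Sigma,\qquad A_{\rm G}=D^{-1/2}BD^{1/2}. \tag{2}$$

The first identity fixes the singular values of the drift. The second makes its eigenvalues real and positive.

## 3 NormPre-G against Muon

This section states the main results. Their proofs are in Appendices A.2–A.5.

### 3.1 Rates, Floors and Tuned Risk

We first show that $Q$ measures the performance of the nonlinear iteration (1). For a horizon $K$ and a radius $\rho$, define

$$
\mathcal R(K)=\inf_{0<\eta\le1}\ \sup_{\|W_0\|_F\le\rho}\ \mathbb E\,\mathcal L(W_K).
$$

**Theorem 1 (Tuned Risk).** *Fix $m$, $n$, $\Sigma$ and a Gram rule with $\nu^{(n)}>0$. For every sufficiently small $\rho>0$, as $K\to\infty$,*

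$$
\mathcal R(K)=(1+o(1))\,\frac{Q^{(n)}}{8}\,\frac{\log K}{K}.
$$

Let $g=\nu_{\rm G}/\nu_{\rm M}$ denote the *gain* of NormPre-G.

**Theorem 2 (Relaxation Rates).** *For every $\Sigma\succ0$, the following hold.*

*(a) The eigenvalues $a_1\ge\dots\ge a_m>0$ of $A_{\rm G}$ satisfy $\prod_{i\ge j}a_i\ge\prod_{i\ge j}s_i$ for all $j$. Moreover,*

$$
\nu_{\rm N}\le\nu_{\rm M}\le\nu_{\rm G},\qquad \nu_{\rm N}\,\nu_{\rm G}\le\nu_{\rm M}^2 .
$$

*(b) We have $g=1$ exactly when some eigenvector of $\Sigma$ for its smallest eigenvalue is supported on rows of equal scale $d_i$. In particular, $g>1$ for almost every $\Sigma$.*

*(c) We have $g(2g-1)^2\le\sqrt\kappa$, and hence $g\le\frac12+(\kappa/16)^{1/6}$. There is a sequence of instances with $\kappa\to\infty$ and $g\sim(\kappa/16)^{1/6}$.*

**Remark 1.** The nonsymmetric drift can raise the loss temporarily. However, (2) gives

$$
\mathcal L(e^{-tA_{\rm G}}W)\le\kappa(D)\,e^{-2\nu_{\rm G}t}\mathcal L(W).
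$$

In the linearized dynamics, the transient therefore costs only $O(\log\kappa(D))$ relaxation times.

Let $\alpha=\operatorname{tr}A_{\rm G}/\operatorname{tr}A_{\rm M}$. This is the limiting ratio of the expected alignments $\mathbb E\langle X,T(X)\rangle_F$ of the two rules.

**Theorem 3 (Noise Floors).** *For every $\Sigma\succ0$, we have $F_{\rm N}=\operatorname{tr}D\ge F_{\rm M}$, $F_{\rm G}\le\sqrt{m\operatorname{tr}\Sigma}$, and*

$$
1\le\frac1\alpha\le\frac{F_{\rm G}}{F_{\rm M}}\le\min\{\sqrt m,\ \lambda_1\}.
$$

*For each $m\ge3$, the ratio approaches $\sqrt m$ along instances with $g=1$.*

**Remark 2.** The quantity $\sqrt{m\operatorname{tr}\Sigma}$ is the floor of normalized SGD, for which $P(\Sigma)=\sqrt{m/\operatorname{tr}\Sigma}\,I$. However unequal the row scales are, the floor of NormPre-G stays between those of Muon and normalized SGD.

Combining the three theorems with Proposition 1 below gives the comparison of tuned risks.

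**Corollary 1.** *For every $\Sigma\succ0$, with $\rho$ small enough for each $n$,*

$$
\frac1g\ \le\ \lim_{n\to\infty}\lim_{K\to\infty}\frac{\mathcal R_{\rm G}(K)}{\mathcal R_{\rm M}(K)}=\frac{Q_{\rm G}}{Q_{\rm M}}\ \le\ \frac{\min\{\sqrt m,\lambda_1\}}{g}.
$$

*Moreover, $Q_{\rm N}\ge Q_{\rm M}\ge\kappa^{1/2}$ and $Q_{\rm G}\ge\kappa^{1/3}$. For $m=4$ there is a family with $\kappa\to\infty$ on which*

$$
Q_{\rm N}\asymp\kappa^{2/3},\qquad Q_{\rm M}\asymp\kappa^{1/2},\qquad Q_{\rm G}\asymp\kappa^{1/3}.
$$

The lower bounds use $F_{\rm M}\ge s_1$ and $g^3\le\sqrt\kappa$. After tuning, NormPre-G can thus lose to Muon, but by at most a factor $\sqrt m$. It can win by an unbounded factor with only four rows.

### 3.2 Finite Width and Mismatched Noise

The next result allows $m$ to grow in proportion to $n$. Its hypothesis does not involve $D$.

**Theorem 4 (Finite Width).** *There is an absolute constant $c$ with the following property. Let $n\ge m+2$ and suppose that*

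$$
\beta:=\sqrt{1-\frac{m+1}{n}}-c\,\frac{\kappa(\Gamma)^{1/4}\log^{3/2}(2m)}{\sqrt n}>0 .
$$

*Then $\nu^{(n)}_{\rm G}\ge\beta g\,\nu^{(n)}_{\rm M}$ and $F^{(n)}_{\rm G}\le(\lambda_1/\beta)\,F^{(n)}_{\rm M}$.*

**Remark 3.** Take a direct sum of many copies of one $4\times4$ instance from Corollary 1, and set $n=2m$. The values of $g$, $\kappa$, $\kappa(\Gamma)$ and $\lambda_1\le4$ do not change, while $\beta\to1/\sqrt2$. An advantage of order $\kappa^{1/6}$ in tuned risk therefore occurs at aspect ratio two.

Now let $H\succ0$ be arbitrary, and measure the mismatch by $\chi=\kappa(\Sigma^{-1}H)$. Call a rule *stable* if every eigenvalue of the Jacobian of its mean update at $W=0$ has positive real part. Call it *unstable* if some eigenvalue has negative real part.

**Theorem 5 (Stability Threshold).** *For all $\Sigma$ and $H$, Muon is stable at every width and row normalization is stable for all large $n$. NormPre-G is stable for all large $n$ if*

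$$
\bigl(\sqrt{\kappa(D)}-1\bigr)\bigl(\sqrt\chi-1\bigr)<2 .
$$

*For any values of $\kappa(D)$ and $\chi$ that make this product exceed $2$, there is an instance with $m=4$ on which NormPre-G is unstable for all large $n$.*

**Remark 4.** A tenfold spread of row scales tolerates any $\chi\le3.7$. The instability concerns the mean flow, so it does not depend on the learning rate. It is compatible with deterministic descent guarantees, since here the noise determines the preconditioner.

## 4 Examples

This section constructs the extremal instances, describes a simple source of large gains, and treats the localized variant.

### 4.1 Extremal Instances

We use a two-group construction. Let $R_0\succ0$ be $2\times2$, let $D_0=\operatorname{Diag}(b_1,b_2)\succ0$, and let $p\ge2$ be an integer exceeding both diagonal entries of $R_0^2$.

Split $2p$ coordinates into two groups of size $p$, and let $D$ equal $b_j$ on group $j$. Let $R$ act as $R_0$ on the two normalized group indicators. On vectors of sum zero supported on group $j$, let it act as the scalar

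$$
\omega_j=\sqrt{\frac{p-(R_0^2)_{jj}}{p-1}}.
$$

Then $R^2$ has unit diagonal, so $\Sigma=DR^2D$ has exactly these factors $D$ and $R$. In an orthonormal basis,

$$
R=R_0\oplus\omega_1I_{p-1}\oplus\omega_2I_{p-1},\qquad D=D_0\oplus b_1I_{p-1}\oplus b_2I_{p-1}. \tag{3}
$$

**Proposition 1.** *The families asserted in Corollary 1, Theorem 2(c) and Theorem 3 exist.*

*Proof.* In each case $\delta\downarrow0$.

*Corollary 1.* Take $p=2$, $D_0=\operatorname{Diag}(1,\delta)$ and

$$
R_0=\begin{pmatrix}\delta&\sqrt\delta/2\\ \sqrt\delta/2&1\end{pmatrix},\qquad
R_0D_0=\begin{pmatrix}\delta&\delta^{3/2}/2\\ \sqrt\delta/2&\delta\end{pmatrix}.
$$

Then $\omega_1\to\sqrt2$ and $\omega_2\to1$. The block $R_0D_0$ has eigenvalues $\delta/2$ and $3\delta/2$. Its singular values are asymptotic to $\sqrt\delta/2$ and $\frac32\delta^{3/2}$. Thus $\kappa\asymp\delta^{-3}$, $\nu_{\rm G}\asymp\delta$ and $\nu_{\rm M}\asymp\delta^{3/2}$.

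The block $R_0^2D_0$ has trace asymptotic to $\frac54\delta$ and determinant $\frac9{16}\delta^3$, so $\nu_{\rm N}\asymp\delta^2$. All three floors lie in $[1,4]$ by the inequalities of Theorem 3.

*Theorem 2(c).* Keep $D_0$. Let $B_0$ have eigenvalues $\delta$ and $\delta^{3/4}$, with eigenvectors $(1,\pm1)$. Put $R_0=D_0^{-1/2}B_0D_0^{-1/2}$ and $p=\lceil1/\delta\rceil$. Since $\|R_0\|\le\delta^{-1/4}$, both $\omega_j$ tend to $1$, and so $\nu_{\rm G}\sim\delta$. Since $\|R_0D_0\|\le\delta^{1/4}$, we have $s_1\to1$.

The $(2,1)$ entry of $(R_0D_0)^{-1}=D_0^{-1/2}B_0^{-1}D_0^{1/2}$ has modulus asymptotic to $\frac12\delta^{-3/2}$. The other entries are $O(1/\delta)$. Hence $s_m\sim2\delta^{3/2}$, $\kappa\sim\frac14\delta^{-3}$ and $g\sim\frac12\delta^{-1/2}\sim(\kappa/16)^{1/6}$.

*Theorem 3.* Take $\Gamma=(1-\delta)\mathbf 1\mathbf 1^\top+\delta I$ and $D=\operatorname{Diag}(1,\delta,\dots,\delta)$. Then $R\to\mathbf 1\mathbf 1^\top/\sqrt m$ and $\Sigma\to e_1e_1^\top$, so $\alpha\to1/\sqrt m$. The inequalities of Theorem 3 force $F_{\rm G}/F_{\rm M}\to\sqrt m$. Also $\Sigma\succeq\delta^3I$ and $\Sigma(e_2-e_3)=\delta^3(e_2-e_3)$, so $g=1$ by Theorem 2(b). ∎

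### 4.2 A Flat Direction across Unequal Rows

A large gain arises whenever a single flat direction is spread over rows of very different scales.

**Proposition 2.** *Let $\Sigma_0\succeq0$ have kernel spanned by $u$ and a positive scale matrix $D_0$. For $\Sigma=\Sigma_0+\varepsilon I$,*

$$
\lim_{\varepsilon\downarrow0}g=\frac{\|u\|\,\|D_0u\|}{u^\top D_0u}.
$$

*Proof.* The limit of $\Gamma$ has kernel spanned by the unit vector $v\propto D_0u$. Hence $R^{-1}/\|R^{-1}\|\to vv^\top$, and

$$
A_{\rm G}^{-1}/\|R^{-1}\|\to D_0^{-1}vv^\top\propto u(D_0u)^\top .
$$

By (2), $g$ is the norm of $A_{\rm G}^{-1}$ divided by its spectral radius. Both are continuous and homogeneous, which gives the limit. ∎

For $u=\mathbf 1$, the gain is the RMS of the row scales divided by their mean. For example, let $\Sigma_0=\operatorname{Diag}(q)-qq^\top$ be the softmax Fisher matrix of a Zipf law $q_i\propto i^{-b}$, with $1<b<2$. Since $q_1\le4/5$, the limiting scales satisfy $d_i^2\asymp i^{-b}$. Also $\Sigma\preceq5D^2$, so $\lambda_1\le5$. As $\varepsilon\downarrow0$, the ratio $Q_{\rm M}/Q_{\rm G}$ is therefore of order $m^{(b-1)/2}$.

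### 4.3 Global versus Localized Preconditioning

NormPre-L selects the set $\mathcal C$ of the at most $r$ largest eigenvalues of $\Gamma$ above one. Its preconditioner $P^{\rm L}$ equals $\Gamma^{-1/2}$ on those modes and the identity elsewhere. After RMS matching, it is the Gram rule

$$
P(\Sigma)=\gamma P^{\rm L}D^{-1},\qquad \gamma=\Bigl(1-\frac1m\sum_{i\in\mathcal C}(\lambda_i-1)\Bigr)^{-1/2}.
$$

Assume that the cutoff does not split a repeated eigenvalue above one, so that $P$ is continuous at $\Sigma$.

**Proposition 3.** *For every budget $r$, we have $\frac45\gamma\,\nu_{\rm N}\le\nu_{\rm L}\le\gamma\,\nu_{\rm N}$.*

*Proof.* The drift is $\gamma P^{\rm L}\Gamma D$. Since $0\le\lambda^{-1/2}-\lambda^{-1}\le\frac14$ for $\lambda\ge1$,

$$
\Gamma^{-1}\preceq(P^{\rm L}\Gamma)^{-1}\preceq\Gamma^{-1}+\tfrac14I .
$$

Multiply on both sides by $D^{-1/2}$ and take largest eigenvalues. This gives $1/\nu_{\rm N}\le\gamma/\nu_{\rm L}\le1/\nu_{\rm N}+1/(4d_{\min})$. Finally, $\nu_{\rm N}\le d_{\min}$, because $d_{\min}$ is a diagonal entry of $D^{1/2}\Gamma D^{1/2}$. ∎

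On the slowest mode, NormPre-L thus behaves like row normalization with its learning rate multiplied by $\gamma$. By Theorem 2(a), it can match the rate of Muon only if $\gamma\ge g$, and that of NormPre-G only if $\gamma\ge g^2$.

## 5 Related Work

**Optimizers near a Noisy Minimum.** Describing small-step dynamics by a drift and a Lyapunov equation is classical (Kushner and Yin, 2003), and Theorem 1 belongs to that tradition. Xie (2026) applies Gaussian smoothing to Muon and compares it with SGD of matched response. The derivative formula in our Lemma 1 is a case of the Stein-type identity used there. Paquette et al. (2026) compare the stochastic dynamics of Muon and SignSGD.

**Whitening and Nonsymmetric Drift.** In statistics, $\Sigma^{-1/2}$ and $\Gamma^{-1/2}D^{-1}$ are called ZCA and ZCA-cor whitening (Kessy et al., 2018). That a nonsymmetric drift can widen a spectral gap is known from nonreversible sampling (Hwang et al., 1993; Lelièvre et al., 2013). There the stationary law is held fixed. Here the singular values of the drift are fixed and the stationary law changes, which is why Theorem 3 is needed. Given (2), the product inequality in Theorem 2(a) is Weyl's (1949). The angle criterion behind Theorem 5 goes back to Strang (1962) and Gustafson (1968).

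**Closest Work.** SWAN (Ma et al., 2024), MuonEq (Chang et al., 2026) and NormPre (Gong et al., 2026) all normalize before orthogonalizing. The last two prove stationarity bounds, which show no advantage over exact Muon. For normalization *after* orthogonalization, Zhang and Lin (2026) prove a worst-case slowdown by a factor $m$. For the same order, Braun et al. (2026) show that generalization can improve or deteriorate. Kim et al. (2026) prove generalization advantages of row normalization alone. To our knowledge, no earlier work compares pre-normalized and plain orthogonalization on every covariance, or determines the extremal gain, floor and tolerance to mismatch.

## 6 Conclusion

When noise matches curvature on a wide layer, normalizing first trades a higher noise floor for faster slow modes, and both sides of the trade have sharp bounds. This mechanism is consistent with the lower alignment and lower final loss reported for NormPre-G. We ran no experiments and do not claim that it causes those gains. Three limitations remain:

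(a) The analysis is local and concerns the last iterate at a constant learning rate. We expect no leading-order gain under iterate averaging, since $A^{-1}\Xi A^{-\top}=\Sigma^{-1}$ for all three rules in the wide limit.

(b) Momentum, the tangent step and alternating orientations are not covered.

(c) We assume isotropic columns, and we prove no comparison for square or tall layers.

# Appendix

## A Proofs

In Lemmas 1–2 and Appendix A.2, constants may depend on the rule and on $\Sigma,H,m,n$. They do not depend on $\eta$, $t$ or $K$. Constants written $C$ are also independent of $\rho\le1$.

### A.1 Lemmas

**Lemma 1.** *For a Gram rule, let $h(W)=\mathbb E\,T(HW+X)$. Then $h$ is smooth and, for all $W$,*

$$
\|h(W)-A^{(n)}\Sigma^{-1}HW\|_F\le C\|W\|_F^3,\qquad
\bigl\|\mathbb E[(TT^\top)(HW+X)]-\Xi^{(n)}\bigr\|\le C\|W\|_F^2 .
$$

*If $P$ is continuous at $\Sigma$, then $A^{(n)}\to P(\Sigma)\Sigma$ and $\Xi^{(n)}\to P(\Sigma)\Sigma P(\Sigma)^\top$.*

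*Proof.* Both expectations are Gaussian convolutions of bounded functions, so they are smooth with bounded derivatives of every order. The first is odd in $W$ and the second is even. It remains to compute $h'(0)$. Differentiating the Gaussian density gives

$$
h'(0)W=n\,\mathbb E\bigl[T(X)\,\langle X,\Sigma^{-1}HW\rangle_F\bigr].
$$

Signed column permutations commute with $T$ and preserve the law of $X$. Hence $\mathbb E[T_{ia}X_{jb}]=\mathbf 1_{a=b}A^{(n)}_{ij}/n$, and $h'(0)W=A^{(n)}\Sigma^{-1}HW$.

For the limits, $S=XX^\top$ tends to $\Sigma$ in probability. The matrix $P(S)SP(S)^\top$ is bounded. Also $\|P(S)S\|_F\le\sqrt m\|X\|_F$, and $\mathbb E\|X\|_F^2=\operatorname{tr}\Sigma$. Both families are therefore uniformly integrable. ∎

**Lemma 2.** *Let $H=\Sigma$ and $\nu=\nu^{(n)}>0$. If $\rho$ is small, $K$ is large, $\|W_0\|_F\le\rho$ and $\eta\le K^{-1/3}$, then for all $t\le K$,*

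$$
\bigl(\mathbb E\|W_t\|_F^4\bigr)^{1/4}\le C\bigl(\rho\,e^{-2\nu\eta t/3}+\sqrt\eta\bigr).
$$

*Proof.* By Lyapunov's theorem, there is an inner product, with norm $|\cdot|$, such that $(W,A^{(n)}W)\ge\frac78\nu|W|^2$. By Lemma 1, there is $b>0$ such that, for $|W|\le b$ and small $\eta$,

$$
y:=W-\eta h(W)\quad\text{satisfies}\quad |y|\le\bigl(1-\tfrac34\nu\eta\bigr)|W| .
$$

The next iterate is $W^+=y+\eta\xi$, where $\xi$ is centered and $|\xi|\le C$. Take $\rho$ so small that $|W_0|\le b/2$, and let $\tau$ be the first time at which $|W_t|>b$.

For $|W|\le b$, expand the fourth power and use $C\eta^2|y|^2\le\frac13\nu\eta|y|^4+C'\eta^3$. This gives

$$
\mathbb E|W^+|^4\le|y|^4+C\eta^2|y|^2+C\eta^4\le e^{-8\nu\eta/3}|W|^4+C\eta^3 .
$$

Iterating, $\mathbb E[|W_t|^4;\tau\ge t]\le e^{-8\nu\eta t/3}|W_0|^4+C\eta^2$.

To bound the exit probability, let $f(W)=\exp(a|W|^2/\eta)$. Hoeffding's lemma gives $\mathbb E e^{2a(y,\xi)}\le e^{Ca^2|W|^2}$. For a small fixed $a>0$ and $|W|\le b$, it follows that

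$$
\mathbb Ef(W^+)\le f(W)\exp\bigl(-\tfrac12a\nu|W|^2+C\eta\bigr)\le f(W)+C'\eta .
$$

The last step holds because $f(W)$ is bounded by a constant whenever the exponent is positive. Optional stopping and $K\le\eta^{-3}$ now give

$$
\mathbb P(\tau\le K)\le e^{-ab^2/\eta}\bigl(e^{ab^2/(4\eta)}+C\eta K\bigr)\le e^{-c/\eta}.
$$

Since $|W_t|\le C\eta^{-2}$ always, this event contributes $O(\eta^2)$ to the fourth moment. ∎

The next lemma uses a logarithmic Schur multiplier bound of the kind studied by Mathias (1993). We include a proof.

**Lemma 3.** *For $Y$ of full row rank and real diagonal $\Delta$,*

$$
\|T_{\rm M}(e^\Delta Y)-T_{\rm M}(Y)\|\le2\lceil\log_2m\rceil\,\|\Delta\| .
$$

*Proof.* Write $e^{u\Delta}Y=S_uO_u$, with $S_u\succ0$ and $O_u=T_{\rm M}(e^{u\Delta}Y)$. The row space does not depend on $u$, so $\dot O=\Omega O$ with $\Omega$ skew-symmetric. Then $\Delta S=\dot S+S\Omega$. Subtracting the transpose gives $\Delta S-S\Delta=S\Omega+\Omega S$. In an eigenbasis of $S$ with eigenvalues $\sigma_1\ge\dots\ge\sigma_m$,

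$$
\Omega_{ij}=\operatorname{sgn}(i-j)\Bigl(1-\frac{2\min\{\sigma_i,\sigma_j\}}{\sigma_i+\sigma_j}\Bigr)\Delta_{ij}.
$$

The matrices $[\min\{\sigma_i,\sigma_j\}]$ and $[2/(\sigma_i+\sigma_j)]$ are positive semidefinite. Their entrywise product is positive semidefinite with unit diagonal, so entrywise multiplication by it is a contraction. The bracket therefore increases the norm by at most a factor $2$.

For the sign factor, split the indices into two consecutive halves and put $J=\operatorname{Diag}(-I,I)$. The off-diagonal blocks of $[\operatorname{sgn}(i-j)E_{ij}]$ form $\frac12(JE-EJ)$, which has norm at most $\|E\|$. Recursing on the two diagonal blocks gives the factor $\lceil\log_2m\rceil$. Integrating over $u\in[0,1]$ finishes the proof. ∎

### A.2 Proof of Theorem 1

We drop the superscript $(n)$. Fix $0<\delta\le0.1$, and put

$$
\eta_*=\frac{\log K}{2\nu K},\qquad U=I-\eta A,\qquad S_t=\mathbb E[W_tW_t^\top].
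$$

For $\eta\le K^{-1/3}$, Lemmas 1 and 2 give

$$
S_{t+1}=US_tU^\top+\eta^2\Xi+E_t, \tag{4}
$$

$$
\|E_t\|\le C\bigl(\eta\,\mathbb E\|W_t\|_F^4+\eta^2\,\mathbb E\|W_t\|_F^2\bigr)\le C\eta\bigl(e^{-8\nu\eta t/3}+\eta^2\bigr).
$$

For every $\nu'<\nu$ and all small $\eta$, we have $\|U^t\|\le C_{\nu'}e^{-\nu'\eta t}$. Hence, by convergence of Riemann sums, if $\eta\to0$ and $\eta k\to\infty$ then

$$
\eta^2\sum_{t<k}U^t\,\Xi\,(U^\top)^t=\eta\,(V+o(1)). \tag{5}
$$

The covariance $\eta V$ corresponds to the loss $\eta F/4$, and $F>0$ because $\operatorname{tr}\Xi=m$.

**Upper bound.** Take $\eta=(1+\delta)\eta_*$ and $\nu'=\nu/(1+\delta)$, and unroll (4). The initial term and the errors contribute $O(e^{-2\nu'\eta K}+\eta^2)=O(1/K)=o(\eta)$, uniformly in $W_0$. Therefore $\mathcal R(K)\le(1+\delta+o(1))\,\eta_*F/4$.

**Lower bound.** We treat three ranges of $\eta$.

*Range $\eta\le(1-\delta)\eta_*$.* Let $w$ be a complex unit vector with $w^*A=zw^*$ and $\operatorname{Re}z=\nu$. Using its real or imaginary part, choose a real $W_0$ with $\|W_0\|_F=\rho$ and $\|w^*W_0\|\ge\rho/\sqrt2$. By Lemmas 1 and 2, the row vector $y_t=w^*\mathbb EW_t$ satisfies

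$$
\|y_{t+1}-(1-\eta z)y_t\|\le C\eta\bigl(\rho^3e^{-2\nu\eta t}+\eta^{3/2}\bigr).
$$

Since $\eta^2K\to0$, we have $|1-\eta z|^t=(1+o(1))e^{-\nu\eta t}$ uniformly for $t\le K$. Thus, for small $\rho$ and large $K$,

$$
\|y_K\|\ge e^{-\nu\eta K}(\rho/2-C\rho^3)-C\eta^{3/2}\ge\tfrac{\rho}{5}K^{-(1-\delta)/2}.
$$

The expected loss is then at least a constant times $K^{-1+\delta}$, which is much larger than $\eta_*$.

*Range $(1-\delta)\eta_*\le\eta\le K^{-1/3}$.* Unroll (4) from time $\lceil0.9K\rceil$ and discard the positive semidefinite initial term. The errors total

$$
O(e^{-2.4\nu\eta K}+\eta^2)=O(K^{-1.08}+\eta^2)=o(\eta).
$$

By (5), the expected loss is at least $(1-\delta-o(1))\,\eta_*F/4$, uniformly over this range.

*Range $K^{-1/3}<\eta\le1$.* Condition on $W_{K-1}=W$. If $\|W\|_F\ge2\sqrt m$, then $\|W_K\|_F\ge\sqrt m$. Otherwise we use the conditional variance of $W_K$, which is $\eta^2(m-\|h(W)\|_F^2)$. The bracket is continuous. It is positive because an odd function of norm $\sqrt m$ is not almost everywhere constant. By compactness, the expected loss is at least $c\eta^2\ge cK^{-2/3}$, which is much larger than $\eta_*$.

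Letting $\delta\downarrow0$ gives $\mathcal R(K)\sim\eta_*F/4$, as claimed. ∎

### A.3 Proofs of Theorems 2 and 3

Write $A=RD$. The extremal families are given in Proposition 1, so we prove the remaining assertions.

**Theorem 2(a).** Weyl's inequality states that the product of the $j$ largest eigenvalue moduli of a square matrix is at most the product of its $j$ largest singular values. Equality holds for $j=m$. With (2), division gives the stated products. The case $j=m$ of those is $\nu_{\rm G}\ge s_m$.

Since $R_{ii}^2\le\Gamma_{ii}=1$, we also have, for every $i$,

$$
\nu_{\rm G}=\lambda_{\min}(B)\le B_{ii}=d_iR_{ii}\le d_i\le s_1 . \tag{6}
$$

As $A_{\rm N}=D^{-1}\Sigma$, it follows that

$$
\nu_{\rm N}=\min_{v\ne0}\frac{v^\top\Sigma v}{v^\top Dv}\le\frac{s_m^2}{d_{\min}}\le\frac{s_m^2}{\nu_{\rm G}}\le s_m .
$$

**Theorem 2(b).** A nonzero vector is supported on rows of equal scale exactly when it is an eigenvector of $D$. Suppose that $\Sigma v=s_m^2v$ and $Dv=dv$. Then $\Gamma v=(s_m/d)^2v$, so $Av=s_mv$ and $g=1$.

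Conversely, suppose $g=1$, and let $\mathcal V=\ker(A-s_mI)\ne0$. For $v\in\mathcal V$ we have $v^\top\Sigma v=\|Av\|^2=s_m^2\|v\|^2$. Hence $\Sigma v=s_m^2v$, and so $A^\top v=s_mv$. Counting dimensions gives $\mathcal V=\ker(A^\top-s_mI)$. The identity $A^\top D=DA$ now shows that $D\mathcal V\subseteq\mathcal V$. So $\mathcal V$ contains an eigenvector of $D$.

Almost every $\Sigma$ has distinct diagonal entries and no zero entries. Such a matrix shares no eigenvector with $D$.

**Theorem 2(c).** Write $2\nu_{\rm G}B^{-1}=I+Y$, where $\|Y\|\le1$. By (2),

$$
2g=2\nu_{\rm G}\|A^{-1}\|=\|I+D^{-1/2}YD^{1/2}\|\le1+\sqrt{\kappa(D)} .
$$

By (6), $\kappa(D)\le s_1/\nu_{\rm G}=\sqrt\kappa/g$. Therefore $4(g-\frac12)^3\le g(2g-1)^2\le\sqrt\kappa$. ∎

**Theorem 3, lower bounds.** For row normalization, $V=\frac12D^{-1}$ solves the Lyapunov equation, so $F_{\rm N}=\operatorname{tr}D$. This is at least $F_{\rm M}$ because $(\Sigma^{1/2})_{ii}\le d_i$.

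For NormPre-G, $\operatorname{tr}A\le\|A\|_*=F_{\rm M}$, so $\alpha\le1$. Multiplying $AV+VA^\top=I$ by $V^{-1}$ and taking traces gives $\operatorname{tr}V^{-1}=2\operatorname{tr}A$. By Cauchy–Schwarz,

$$
F_{\rm M}^2=(\operatorname{tr}\Sigma^{1/2})^2\le\operatorname{tr}(\Sigma V)\operatorname{tr}(V^{-1})=F_{\rm G}\cdot\alpha F_{\rm M}.
$$

**Theorem 3, upper bounds.** We show that the floor is a doubly stochastic pairing of the row scales with the eigenvalues of $R$. Let $Y_t=Ae^{-tA}$, so that $F_{\rm G}=2\int_0^\infty\|Y_t\|_F^2\,dt$. From $A^\top D+DA=2DRD$ and $AR+RA^\top=2RDR$ we obtain

$$
-\frac{d}{dt}\bigl(e^{-tA^\top}De^{-tA}\bigr)=2Y_t^\top R^{-1}Y_t,\qquad
-\frac{d}{dt}\bigl(e^{-tA}Re^{-tA^\top}\bigr)=2Y_tD^{-1}Y_t^\top .
$$

Integration gives

$$
2\int_0^\infty Y_t^\top R^{-1}Y_t\,dt=D,\qquad 2\int_0^\infty Y_tD^{-1}Y_t^\top dt=R. \tag{7}
$$

Let $u_i$ be orthonormal eigenvectors of $\Gamma$, and define

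$$
\pi_{ij}=\frac{2}{\sqrt{\lambda_i}\,d_j}\int_0^\infty(u_i^\top Y_te_j)^2\,dt\ \ge0 .
$$

The first identity in (7) gives $\sum_i\pi_{ij}=1$, and the second gives $\sum_j\pi_{ij}=1$. Hence

$$
F_{\rm G}=\sum_{i,j}\pi_{ij}\sqrt{\lambda_i}\,d_j\le\Bigl(\sum_i\lambda_i\Bigr)^{1/2}\Bigl(\sum_jd_j^2\Bigr)^{1/2}=\sqrt{m\operatorname{tr}\Sigma}\le\sqrt m\,F_{\rm M}.
$$

The same representation gives $F_{\rm G}\le\sqrt{\lambda_1}\operatorname{tr}D$. Since $\Gamma$ has unit diagonal,

$$
\operatorname{tr}D=\operatorname{tr}(\Gamma D)=\operatorname{tr}(RA)\le\|R\|\,\|A\|_*=\sqrt{\lambda_1}\,F_{\rm M}. \tag{8}
$$

Thus $F_{\rm G}\le\lambda_1F_{\rm M}$. ∎

### A.4 Proof of Theorem 4

**We first bound the drift of Muon.** Put $\theta=\sqrt{1-(m+1)/n}$ and $S=XX^\top$, so that $A_{\rm M}^{(n)}=\mathbb ES^{1/2}$. The Wishart moments are $\mathbb ES=\Sigma$ and $\mathbb ES^{-1}=\theta^{-2}\Sigma^{-1}$. The function $x^{1/2}$ is operator concave and $x^{-1/2}$ is operator convex. Applying Jensen's inequality to $S$ and to $S^{-1}$, respectively, gives

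$$
\theta\,\Sigma^{1/2}\preceq A_{\rm M}^{(n)}\preceq\Sigma^{1/2}. \tag{9}
$$

Both rules have $\Xi^{(n)}=I$. Hence $\nu_{\rm M}^{(n)}\le\nu_{\rm M}$ and $F_{\rm M}^{(n)}=\operatorname{tr}\bigl(\Sigma(A_{\rm M}^{(n)})^{-1}\bigr)\ge F_{\rm M}$.

**We next factor out the row scales.** Let $Y=RZ$, with rows $y_i$. Then $X$ has the law of $DY$, and $T_{\rm G}(DY)=T_{\rm G}(Y)$. Thus $A_{\rm G}^{(n)}=\widetilde RD$, where

$$
\widetilde R=\mathbb E(YY^\top)^{1/2}+ER,\qquad E=\mathbb E\bigl[(T_{\rm G}(Y)-T_{\rm M}(Y))Z^\top\bigr].
$$

Each $n\|y_i\|^2$ is $\chi^2_n$. The Chernoff bound gives $\mathbb P(|\log\|y_i\||>u)\le2e^{-c_1n\min\{u,u^2\}}$. A union bound and $n\ge m$ then give $\mathbb E\max_i\log^2\|y_i\|\le c_2\log(2m)/n$, with absolute constants.

For a unit vector $b$ we have $\mathbb E\|Z^\top b\|^2=1$. Cauchy–Schwarz and Lemma 3, with $\Delta=-\operatorname{Diag}(\log\|y_i\|)$, therefore yield

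$$
\|E\|\le\bigl(\mathbb E\|T_{\rm G}(Y)-T_{\rm M}(Y)\|^2\bigr)^{1/2}\le c\,\frac{\log^{3/2}(2m)}{\sqrt n}.
$$

For every complex vector $v$, we have $\|v\|\,\|Rv\|\le\kappa(\Gamma)^{1/4}\,v^*Rv$. Combining this with (9), applied to $\Gamma$ in place of $\Sigma$, gives

$$
\operatorname{Re}v^*\widetilde Rv\ge\beta\,v^*Rv. \tag{10}
$$

**Finally, we deduce the rate and the floor.** Write $A=\widetilde RD$. If $Ax=zx$ and $v=Dx\ne0$, then $v^*\widetilde Rv=z\,v^*D^{-1}v$. By (10),

$$
\operatorname{Re}z\ge\beta\,\frac{v^*Rv}{v^*D^{-1}v}\ge\beta\nu_{\rm G}\ge\beta g\,\nu_{\rm M}^{(n)} .
$$

Inequality (10) also gives $A^\top D+DA\succeq2\beta DRD\succeq2\beta\lambda_1^{-1/2}\Sigma$. Pairing $AV+VA^\top=I$ with $D$, we obtain

$$
\operatorname{tr}D=\operatorname{tr}\bigl((A^\top D+DA)V\bigr)\ge\beta\lambda_1^{-1/2}F_{\rm G}^{(n)}.
$$

The bound on the floor follows from (8) and $F_{\rm M}\le F_{\rm M}^{(n)}$. ∎

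### A.5 Proof of Theorem 5

By Lemma 1, the Jacobian is left multiplication by $A^{(n)}\Sigma^{-1}H$, which tends to $P(\Sigma)H$.

**The separate stages.** The law of $X$ is invariant under sign changes along eigenvectors of $\Sigma$. So $A_{\rm M}^{(n)}\succ0$ commutes with $\Sigma$. Muon's Jacobian is therefore a product of two positive definite matrices and has positive eigenvalues. The same is true of the limit $D^{-1}H$ for row normalization.

**Stability of NormPre-G.** Write $A=RD$, so that $P(\Sigma)=A^{-\top}$. Define $M\succ0$ by $H=A^\top MA$. Then $\Sigma^{-1}H=A^{-1}MA$, so $\kappa(M)=\chi$. The limiting Jacobian is $MRD$. If $MRDv=zv$ and $w=RDv\ne0$, then

$$
w^*DMw=z\,w^*R^{-1}w .
$$

Splitting $w$ into real and imaginary parts, it suffices to show that $\langle Dx,Mx\rangle>0$ for all real $x\ne0$.

Kantorovich's inequality says that a positive definite matrix of condition number $k$ turns each vector through an angle of at most

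$$
\vartheta(k)=\arctan\frac{k-1}{2\sqrt k},
$$

and that this angle is attained. It is therefore enough that $\vartheta(a^2)+\vartheta(b^2)<\pi/2$, where $a=\sqrt{\kappa(D)}$ and $b=\sqrt\chi$. This condition is equivalent to each of

$$
(a^2-1)(b^2-1)<4ab,\qquad (ab-1)^2<(a+b)^2,\qquad (a-1)(b-1)<2 .
$$

Continuity of eigenvalues gives stability for all large $n$.

**Sharpness.** Suppose that $(a-1)(b-1)>2$, so that $\pi/2<\vartheta(a^2)+\vartheta(b^2)<\pi$. Let $D_0=\operatorname{Diag}(a^2,1)$, and choose a unit vector $x\in\mathbb R^2$ that $D_0$ turns through $\vartheta(a^2)$. Choose an orthogonal conjugate $M_0$ of $\operatorname{Diag}(b^2,1)$ that turns $x$ through $\vartheta(b^2)$ in the opposite direction. Then $x^\top D_0M_0x<0$. For $R_0=xx^\top+\varepsilon I$ and small $\varepsilon>0$,

$$
\operatorname{tr}(M_0R_0D_0)=x^\top D_0M_0x+O(\varepsilon)<0 .
$$

Apply construction (3) with $p=2$. Set $M=M_0\oplus I_2$ in the same basis, and let $H=A^\top MA$. This instance has the prescribed values of $\kappa(D)$ and $\chi$. Its limiting Jacobian has $M_0R_0D_0$ as a direct summand, and hence an eigenvalue with negative real part. By continuity, so does the Jacobian at every sufficiently large width. ∎
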